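# Last-Iterate Lower Bounds for Primal-Dual Splittings with Random Activations of a priori Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briceño-Arias, Deride, and Vega proved the almost sure weak convergence of a primal-dual splitting that randomly activates operators encoding a priori information. We study how far this result can be strengthened to a dimension-free rate for the residual of the last iterate. We assume that the activations are independent and that each operator has a uniformly positive probability in every window of fixed length. Without activations the rate is $k^{-1/2}$. If the activation laws are periodic apart from $s$ changes, we prove that the worst-case rate is exactly $k^{-1/2^{s+2}}$, with constants independent of $s$. Hence there is no uniform rate for general averaged operators. For projections, we prove that a negative power of $\log k$ is always attained, and that no bound faster than every such power is valid. The latter example is a linear system in a Hilbert space with one redundant equation. Its rule can be deterministic, skipping the projection only at some odd iterations. On this system, no admissible rule achieves $o(k^{-1/4})$ uniformly over bounded initial points.

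## 1 Introduction

This paper concerns the speed of primal-dual methods for monotone inclusions whose primal solutions are known to be fixed points of finitely many averaged operators. In constrained optimization, these operators are typically projections onto some of the constraints.

When no such information is used, the methods in [5, 6, 16] iterate a single averaged operator. Their residual after $k$ iterations is therefore $O(k^{-1/2})$ [8], and this order is attained [11]. An additional activation of one operator is introduced in [4], where rates are derived under strong monotonicity. In [3] the activated operator is drawn at random, with a law that may vary along the iterations. Convergence is proved there without a rate, and gains are observed numerically.

Last-iterate rates are known for projections that are not interlaced with a primal-dual step. For cyclic projections onto subspaces, a bound of order $k^{-1/4}$ on the distances to the sets appears in [10]. That paper also rules out a rate when the number of subspaces grows with $k$. For identically distributed projections onto convex sets, the order $k^{-1/4}$ is obtained in [1]. It is improved to $k^{-3/8}$ for linear systems in [9], and near-optimal bounds are given in [14]. Stochastic Krasnosel'skiĭ–Mann iterations with a fixed mean operator are treated in [7, 15].

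These results suggest that the method in [3] should keep a rate close to $k^{-1/2}$. We show that it does not, and we describe what happens instead.

* For periodic laws the exact worst-case order is $k^{-1/4}$, and **each change of law halves the exponent** (Theorems 3.1(i) and 4.1). About $\log_2\log_2k$ changes can leave a residual of order one at iteration $k$.
* If the operators are projections, every admissible rule has a rate $(\log k)^{-\beta_0}$ for some $\beta_0>0$ (Theorem 3.1(ii)).
* This logarithmic scale cannot be improved, even for a linear system, one hyperplane, and a deterministic rule. On the same system, no admissible rule beats $k^{-1/4}$ uniformly over bounded initial points (Theorem 4.2). The exponents in our two logarithmic bounds are not shown to coincide.

We know of no earlier last-iterate bounds for this method without strong monotonicity. We borrow three tools: comparison with a restarted deterministic iteration, as in [7, 15]; Widman's hole-filling argument [17]; and Rudin–Shapiro signs [13], which we use as in radar pulse compression.

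Section 2 fixes the notation. Section 3 presents the method and the upper bounds, and Section 4 constructs the examples. Section 5 collects our conclusions.

## 2 Notation and Preliminaries

The spaces $\mathcal H$ and $\mathcal G$ are real separable Hilbert spaces. We write $J_M=(\mathrm{Id}+M)^{-1}$ for the resolvent of $M$, and $P_S$ and $N_S$ for the projector and the normal cone of a closed convex set $S$. Given $\alpha\in\left]0,1\right[$, an operator $T$ is $\alpha$-averaged if
$$\|Tx-Ty\|^2+\tfrac{1-\alpha}{\alpha}\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2\quad\text{for all }x,y.$$
Resolvents of maximally monotone operators are $1/2$-averaged; see [2] for background. The notation $a\lesssim b$ means that $a\le Kb$ for a constant $K$ whose dependence is specified in each context.

We set
$$\chi(\xi)=\max\{1-|\xi|,0\},\qquad \psi(t)=\frac1{2\pi}\int e^{it\xi}\chi(\xi)\,d\xi=\frac{1-\cos t}{\pi t^2}.$$
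Then $\psi$ is a probability density, $\psi\le1/(2\pi)$, $\psi\ge1/15$ on $[-3,3]$, and $\psi(t)+|\psi'(t)|\lesssim(1+t^2)^{-1}$.

For $n\ge1$, let $\Gamma_n$ be a random variable with density $g_n(t)=t^{n-1}e^{-t}/(n-1)!$ on $\left]0,+\infty\right[$. Its mean and variance equal $n$, and, for $t>0$,
$$\mathbb Ee^{i\xi\Gamma_n}=(1-i\xi)^{-n},\qquad\sum_{n\ge1}g_n(t)=1,\qquad\sum_{n=1}^kg_n(t)=\mathbb P(\Gamma_k>t).\tag{2.1}$$

We need two classical facts. The second is a form of the two-constants theorem [12].

**Lemma 2.1** [13]. *There exist signs $\sigma_j\in\{-1,1\}$ such that $|\sum_{j=0}^{M-1}\sigma_je^{ij\xi}|\le5\sqrt M$ for every $M\ge1$ and $\xi\in\mathbb R$.*

**Lemma 2.2.** *There is an absolute constant $K$ such that every holomorphic function $\varphi$ on the unit disc with $|\varphi|\le1$ satisfies*
$$\int_{-1/2}^{1/2}\log\frac1{|\varphi(t)|}\,dt\le K\log\frac1{|\varphi(i/2)|}.$$

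*Proof.* The function $\log(1/|\varphi|)$ is nonnegative and superharmonic. Its value at $i/2$ therefore dominates its integral against the harmonic measure at $i/2$ of the upper half-disc of radius $3/4$. This measure has a density bounded away from zero on $[-1/2,1/2]$. ∎

## 3 Main Problem and Convergence Rates

The problem and the algorithm are those of [3].

**Problem 3.1.** Let $A$ be maximally monotone on $\mathcal H$, and let $B$ and $D$ be maximally monotone on $\mathcal G$, with $D$ $\delta$-strongly monotone. Let $C\colon\mathcal H\to\mathcal H$ be $\mu$-cocoercive, and let $L\colon\mathcal H\to\mathcal G$ be nonzero, linear, and bounded. For $1\le i\le m$, let $T_i\colon\mathcal H\to\mathcal H$ be $\alpha_i$-averaged. Denote by $Z_0$ the set of zeros of
$$\mathcal M\colon(x,u)\mapsto(Ax+L^*u+Cx)\times(B^{-1}u-Lx+D^{-1}u).$$
The task is to find a point in $Z=Z_0\cap\big((\bigcap_i\operatorname{Fix}T_i)\times\mathcal G\big)$, which is assumed to be nonempty.

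Let $\tau\in\left]0,2\mu\right[$ and $\gamma\in\left]0,2\delta\right[$ satisfy
$$\|L\|^2<\Big(\frac1\tau-\frac1{2\mu}\Big)\Big(\frac1\gamma-\frac1{2\delta}\Big).\tag{3.1}$$
Set $T_0=\mathrm{Id}$, let $(x^0,u^0)\in\mathcal H\times\mathcal G$, set $\bar x^0=x^0$, and iterate
$$(\forall k\in\mathbb N)\quad\left\lfloor\begin{array}{l}u^{k+1}=J_{\gamma B^{-1}}\big(u^k+\gamma(L\bar x^k-D^{-1}u^k)\big)\\ p^{k+1}=J_{\tau A}\big(x^k-\tau(L^*u^{k+1}+Cx^k)\big)\\ x^{k+1}=T_{\epsilon_{k+1}}p^{k+1}\\ \bar x^{k+1}=x^{k+1}+p^{k+1}-x^k.\end{array}\right.\tag{3.2}$$

The *rule* $(\epsilon_k)_{k\ge1}$ is a sequence of independent $\{0,\dots,m\}$-valued random variables. We call it *admissible*, with constants $N\ge1$ and $\zeta>0$, if the following holds for every $i\ge1$: each $\mathbb P(\epsilon_k=i)$ lies in $\{0\}\cup[\zeta,1]$, and it is nonzero at least once in any $N$ consecutive iterations. This is what condition (ii) of [3, Theorem 3.1] requires of $T_1,\dots,T_m$.

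The rule has *at most $s$ changes up to $k$* if $\{1,\dots,k\}$ splits into at most $s+1$ intervals, on each of which the law of $\epsilon_j$ is $N$-periodic in $j$. Since $N$ may be enlarged, nothing is lost by using the same $N$ in both definitions.

We measure the initial error and the residuals by
$$\Delta=\operatorname{dist}\big((x^0,u^0),Z\big),\qquad\varrho_k=\operatorname{dist}\big(0,\mathcal M(p^k,u^k)\big),\qquad\bar\varrho_k=\varrho_k+\sum_{i=1}^m\|p^k-T_ip^k\|.$$
Our upper bounds hold for $\bar\varrho_k$. Our lower bounds hold for the smaller quantity $\varrho_k$, which does not involve the a priori information.

**Theorem 3.1.** *In the setting of Problem 3.1, suppose that (3.1) holds and that the rule is admissible. There exist $K>0$ and $\beta_0>0$, depending only on $\tau,\gamma,\mu,\delta,\|L\|,m,(\alpha_i),N,\zeta$, such that the following hold for every $k\ge2$.*

*(i) If the rule has at most $s$ changes up to $k$, then $(\mathbb E\bar\varrho_k^{\,2})^{1/2}\le K\Delta\,k^{-1/2^{s+2}}$.*

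*(ii) If $T_1,\dots,T_m$ are projectors onto closed convex sets, then $(\mathbb E\bar\varrho_k^{\,2})^{1/2}\le K\Delta\,(\log k)^{-\beta_0}$.*

*Proof.* Implicit constants depend only on the listed parameters, and we may assume that $\Delta>0$.

We first write (3.2) as a product of averaged operators, in a slight modification of the metric of [3]. Set $c_1=\frac1\tau-\frac1{2\mu}$ and $c_2=\frac1\gamma-\frac1{2\delta}$, and let $c_3$ be the midpoint of $\left]\|L\|^2/c_2,c_1\right[$. Since $c_3/\gamma>\|L\|^2$,
$$\|(x,u,d)\|^2=\frac{\|x\|^2}\tau+\frac{\|u\|^2}\gamma+2\langle Ld\mid u\rangle+c_3\|d\|^2$$
defines an equivalent Hilbert norm on $\mathcal H\times\mathcal G\times\mathcal H$. Define $\boldsymbol T_i(x,u,d)=(T_ix,u,d)$ and $\boldsymbol R(x,u,d)=(p,u^+,d^+)$, where
$$u^+=J_{\gamma B^{-1}}\big(u+\gamma(L(x+d)-D^{-1}u)\big),\quad p=J_{\tau A}\big(x-\tau(L^*u^++Cx)\big),\quad d^+=p-x.$$
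Then $z^k=(x^k,u^k,\bar x^k-x^k)$ satisfies $z^{k+1}=\boldsymbol T_{\epsilon_{k+1}}\boldsymbol Rz^k$. The common fixed points of these operators form $Z\times\{0\}$. Each $\boldsymbol T_i$ is averaged, and it is a projector if $T_i$ is.

To see that $\boldsymbol R$ is averaged, let $(x,u,d)$ and $(p,u^+,d^+)$ momentarily denote the differences of two inputs and of their outputs. Add the monotonicity inequalities of $A$ and $B^{-1}$, and bound the terms in $C$ and $D^{-1}$ by cocoercivity and Young's inequality. This gives
$$\frac{\|x\|^2-\|p\|^2}\tau+\frac{\|u\|^2-\|u^+\|^2}\gamma\ge c_1\|d^+\|^2+c_2\|u^+-u\|^2+2\langle L(d^+-d)\mid u^+\rangle.$$
Hence $\|(x,u,d)\|^2-\|(p,u^+,d^+)\|^2$ is at least
$$(c_1-c_3)\|d^+\|^2+c_3\|d\|^2-2\langle Ld\mid u^+-u\rangle+c_2\|u^+-u\|^2\gtrsim\|d^+\|^2+\|d\|^2+\|u^+-u\|^2.$$
Since $(x,u,d)-(p,u^+,d^+)=(-d^+,u-u^+,d-d^+)$, the operator $\boldsymbol R$ is averaged.

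Now set
$$r(z)=\|z-\boldsymbol Rz\|+\sum_{i=1}^m\|z-\boldsymbol T_iz\|,\qquad r_k=\big(\mathbb E\,r(z^k)^2\big)^{1/2}.$$
The function $r$ is $2(m+1)$-Lipschitz. Thus $r(\boldsymbol Sz)\lesssim r(z)$ for every $\boldsymbol S\in\{\boldsymbol R,\boldsymbol T_0,\dots,\boldsymbol T_m\}$, and
$$\|z^{n+j}-z^n\|+r(z^{n+j})\lesssim r(z^n)\qquad(0\le j\le N).\tag{3.3}$$
By (3.2), the set $\mathcal M(p^{k+1},u^{k+1})$ contains
$$\Big(\frac{x^k-p^{k+1}}\tau+Cp^{k+1}-Cx^k,\ \frac{u^k-u^{k+1}}\gamma+L(\bar x^k-p^{k+1})+D^{-1}u^{k+1}-D^{-1}u^k\Big).$$
Therefore $\bar\varrho_{k+1}\lesssim r(z^k)$, and it suffices to estimate $r_k$.

Fix $\hat z\in Z\times\{0\}$ with $\|z^0-\hat z\|\lesssim\Delta$. All the points considered below lie in the ball with center $\hat z$ and radius $\|z^0-\hat z\|$. By averagedness,
$$\ell_j:=\|z^j-\boldsymbol Rz^j\|^2+\|\boldsymbol Rz^j-z^{j+1}\|^2\lesssim\|z^j-\hat z\|^2-\|z^{j+1}-\hat z\|^2.$$
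Given $n$ and $i\ge1$, choose $j\in[n,n+N-1]$ with $\mathbb P(\epsilon_{j+1}=i)\ge\zeta$. Independence yields $\zeta\,\mathbb E\|(\mathrm{Id}-\boldsymbol T_i)\boldsymbol Rz^j\|^2\le\mathbb E\ell_j$. Moreover, $\|z^n-\boldsymbol Rz^j\|^2\le2N(\ell_n+\dots+\ell_j)$. Consequently,
$$r_n^2\lesssim\sum_{j=n}^{n+N-1}\mathbb E\ell_j\lesssim\mathbb E\|z^n-\hat z\|^2-\mathbb E\|z^{n+N}-\hat z\|^2,\qquad\sum_{n\ge0}r_n^2\lesssim\Delta^2.\tag{3.4}$$

(i): Suppose that the laws are $N$-periodic on $\{a+1,\dots,b\}$. We claim that
$$r_b^2\lesssim\Delta\,r_a.\tag{3.5}$$
If $b-a<N$, this follows from (3.3) and $r_b\lesssim\Delta$.

Otherwise, let $\Phi$ be the random nonexpansive map that performs the steps numbered $a+N+1,\dots,b$. It is independent of $(z^a,z^{a+N})$. We have $\Phi z^{a+N}=z^b$ and, by periodicity, $\Phi z^a$ has the law of $z^{b-N}$. Hence (3.3) and (3.4) give
$$r_b^2\lesssim r_{b-N}^2\lesssim\mathbb E\big(\|\Phi z^a-\hat z\|^2-\|\Phi z^{a+N}-\hat z\|^2\big)\lesssim\Delta\,\mathbb E\|z^a-z^{a+N}\|\lesssim\Delta\,r_a.$$

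Write (3.5) as $r_b/\Delta\le K_1(r_a/\Delta)^{1/2}$ with $K_1\ge1$. By (3.4), some $a\le k-1$ satisfies $r_a\le K_2\Delta k^{-1/2}$, with $K_2\ge1$. At most $s+1$ applications of (3.5) lead from $a$ to $k-1$. Since $1+\frac12+\frac14+\dots=2$, we obtain $r_{k-1}\le K_1^2K_2\Delta k^{-1/2^{s+2}}$.

(ii): A projector $P$ satisfies $\langle w-Py\mid y-Py\rangle\le\langle w-Pw\mid y-Py\rangle$, and hence
$$\|w-Py\|^2\le\|w-y\|^2+\|w-Pw\|^2.\tag{3.6}$$
Set $\boldsymbol U=\boldsymbol T_m\cdots\boldsymbol T_1\boldsymbol R$. For every $i\in\{0,\dots,m\}$ we have
$$\|\boldsymbol T_i\boldsymbol Rz-\boldsymbol Uy\|^2-\|z-y\|^2\lesssim r(z)^2.\tag{3.7}$$
Indeed, the factors $\boldsymbol R$ and $\boldsymbol T_i$ act on both points and are nonexpansive. Every other factor acts only on the second point and is handled by (3.6).

Let $a<b$, and set $y^j=\boldsymbol U^{j-a}z^a$ for $j\ge a$. Averagedness of the factors of $\boldsymbol U$ gives
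$$\|y^j-y^{j+1}\|^2\le r(y^j)^2\lesssim\|y^j-\hat z\|^2-\|y^{j+1}-\hat z\|^2\lesssim\Delta\|y^j-y^{j+1}\|.$$
The norms $\|y^j-y^{j+1}\|$ are nonincreasing, and the sum of their squares is $\lesssim\Delta^2$. Together with (3.7), this yields
$$r(y^b)\lesssim\Delta(b-a)^{-1/4},\qquad\mathbb E\|z^b-y^b\|^2\lesssim\sum_{j=a}^{b-1}r_j^2.\tag{3.8}$$

For each $\boldsymbol S\in\{\boldsymbol R,\boldsymbol T_0,\dots,\boldsymbol T_m\}$, apply averagedness to a point $w$ of the ball and to $y^b$. Since $\|y^b-\boldsymbol Sy^b\|\le r(y^b)$, there are constants $c,K_3>0$ such that
$$\|\boldsymbol Sw-y^b\|^2+c\|w-\boldsymbol Sw\|^2\le\|w-y^b\|^2+K_3\Delta\,r(y^b).$$
Summing along the iterations, we obtain
$$\sum_{j=b}^{b+n-1}\ell_j\lesssim\|z^b-y^b\|^2+n\Delta\,r(y^b).\tag{3.9}$$

Fix $k$ and set $\mathcal E(t)=\sum_{j=k-t}^kr_j^2$. For an integer $t\ge2$ with $t^8\le k$, take $a=k-t^8$, $b=k-t$, and $n=t+N$. Then (3.4), (3.8), and (3.9) imply
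$$\mathcal E(t)\le K_4\big(\mathcal E(t^8)-\mathcal E(t)+\Delta^2/t\big)$$
for some constant $K_4$. Thus $\mathcal E(t)\le\vartheta\,\mathcal E(t^8)+\Delta^2/t$, where $\vartheta=K_4/(1+K_4)<1$.

Let $t_j=2^{8^j}$, and let $J$ satisfy $t_J\le k<t_{J+1}$. Iterating from $j=\lfloor J/2\rfloor$ to $J$, we find
$$r_k^2\le\mathcal E(t_{\lfloor J/2\rfloor})\lesssim\Delta^2\big(\vartheta^{J/2}+1/t_{\lfloor J/2\rfloor}\big).$$
Since $8^{J+1}>\log_2k$, the result follows. ∎

**Remark 3.1.**

(i) *No activations.* If $\epsilon_k\equiv0$, then $\|z^k-\boldsymbol Rz^k\|$ is nonincreasing and square summable. Hence $\varrho_k\lesssim\Delta k^{-1/2}$.

(ii) *Best iterate.* By (3.4), every admissible rule satisfies $\min_{j\le k}\mathbb E\bar\varrho_j\lesssim\Delta k^{-1/2}$. The losses exhibited below are therefore specific to the last iterate.

(iii) *The schemes tested in* [3]. The fixed, deterministic alternating, and random Kaczmarz selections have periodic laws. So does the Bernoulli alternating selection with a constant probability. All four are covered by Theorem 3.1(i) with $s=0$.

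## 4 Lower Bounds

In this section $m=1$ and $q_k=\mathbb P(\epsilon_k=1)$. We take $C=0$ and $D=N_{\{0\}}$, so that $D^{-1}=0$. Then $\mu$ and $\delta$ may be chosen arbitrarily large, and (3.1) amounts to $\tau\gamma\|L\|^2<1$.

Passing to $x/\sqrt\tau$, $u/\sqrt\gamma$, and $\sqrt{\tau\gamma}L$ changes $\varrho_k$ and $\Delta$ by bounded factors. We therefore assume in the proofs that $\tau=\gamma=1$.

### 4.1 The cost of changing the activation law

**Theorem 4.1.** *Fix $\tau,\gamma>0$, and let $q^0,q^1\in[0,1]^N$ have distinct positive means $\bar q_0,\bar q_1$. There exist $c>0$ and $k_0$ such that, for every $k\ge k_0$ and $s\in\mathbb N$, one can find*

* *an instance of Problem 3.1 satisfying (3.1), with $A$ linear and $T_1$ linear and $1/2$-averaged,*
* *an initial point with $\Delta\le1$,*
* *a rule whose probabilities $(q_j)$ are a concatenation of copies of $q^0$ and $q^1$, passing from one pattern to the other at most $s$ times,*

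*for which $\mathbb E\varrho_k\ge c\,k^{-1/2^{s+2}}$.*

*Proof.* Implicit constants depend only on $q^0$ and $q^1$. If $s=\lfloor\log_2\log_2k\rfloor$, then $k^{-1/2^{s+2}}\ge2^{-1/2}$. We may therefore assume that $2^s\le\log_2k$.

Let $\eta\in\left]0,1\right]$ be a small number to be fixed later, and set
$$v=k^{-1/2^{s+2}},\qquad\omega_j=\eta\,2^{-j}v^{2^j}\quad(0\le j\le s+1).$$
These numbers decrease, and
$$\omega_{j-1}^2/\omega_j=4\eta\,2^{-j},\qquad k\,\omega_{s+1}^2\le\eta,\qquad\omega_s=\eta\,2^{-s}k^{-1/4}.\tag{4.1}$$
We will pass a unit vector through rotations of increasing speeds $\omega_{s+1},\dots,\omega_1$.

*The instance.* Let $E_{s+1}$ be the complex space $L^2(\chi(\xi)d\xi)$, regarded as a real Hilbert space, and let $e_{2s+2}$ be its constant function $1$. Let $\mathcal H=\mathbb R^{2s+2}\oplus E_{s+1}$, where the first summand has the orthonormal basis $e_0,\dots,e_{2s+1}$.

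For $j\le s$, set $E_j=\operatorname{span}\{e_{2j},e_{2j+1},e_{2j+2}\}$ and
$$K_je_{2j}=\tfrac{\omega_j}{\sqrt2}e_{2j+1},\qquad K_je_{2j+1}=\tfrac{\omega_j}{\sqrt2}(e_{2j+2}-e_{2j}),\qquad K_je_{2j+2}=-\tfrac{\omega_j}{\sqrt2}e_{2j+1}.$$
This operator generates a rotation of speed $\omega_j$ about $e_{2j}+e_{2j+2}$. Hence $\exp(-\pi K_j/\omega_j)e_{2j+2}=e_{2j}$. Let $K_{s+1}$ be multiplication by $i\omega_{s+1}\xi$ on $E_{s+1}$, and extend each $K_j$ by zero on $E_j^\perp$.

Define bounded skew operators $A$ and $A'$ by
$$A+\bar q_0A'=M_0:=\sum_{j\text{ even}}K_j,\qquad A+\bar q_1A'=M_1:=\sum_{j\text{ odd}}K_j.$$
Blocks of equal parity are orthogonal, so $M_{j\bmod2}=K_j$ on $E_j$. The coefficient of $K_0$ in $A$ is $\bar q_1/(\bar q_1-\bar q_0)\neq0$. Thus
$$\|A\|+\|A'\|\lesssim\omega_0,\qquad\|Ae_2\|\ge|\langle Ae_2\mid e_1\rangle|\gtrsim\omega_0.\tag{4.2}$$

Take $T_1=J_{A'}$, $B=0$, $u^0=0$, and any $L$ with $0<\|L\|<1$. Then $(0,0)\in Z$, $u^n=0$, and $\varrho_n=\|Ap^n\|$. The means $w^n=\mathbb Ep^n$ satisfy
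$$w^1=J_Ax^0,\qquad w^{n+1}=J_A\big((1-q_n)\mathrm{Id}+q_nJ_{A'}\big)w^n.$$

*One period.* Let $\Phi_i$ be the nonexpansive map applied to the mean by one copy of $q^i$, and set $Q(w)=\max_{X,Y\in\{A,A'\}}\|XYw\|$. The map $\Phi_i$ is a product of $2N$ nonexpansive factors
$$F=\mathrm{Id}-qJ_XX=\mathrm{Id}-qX+qJ_XX^2,\qquad X\in\{A,A'\},\ q\in[0,1],$$
and the operators $qX$ add up to $NM_i$. If $W$ is their sum over the factors that precede $F$, then
$$\|F(w-Ww)-(w-Ww-qXw)\|\le\|X^2w\|+\|XWw\|\lesssim Q(w).$$
By induction, $\|\Phi_iw-w+NM_iw\|\lesssim Q(w)$. Taylor's formula for the isometries $e^{-tM_i}$ then gives $\|\Phi_iw-e^{-NM_i}w\|\lesssim Q(w)$. Telescoping, we obtain
$$\|\Phi_i^nw-e^{-nNM_i}w\|\lesssim\sum_{l=0}^{n-1}Q(e^{-lNM_i}w).\tag{4.3}$$

Let $w\in E_j$ be a unit vector, with $j\ge1$. Then $K_lw=0$ unless $|l-j|\le1$. Moreover, $K_{j-1}w$ is a multiple of $e_{2j-1}$, which is annihilated by every $K_l$ with $l\neq j-1$. Hence
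$$Q(w)\lesssim\omega_{j-1}^2.\tag{4.4}$$

For $w=e^{tK_{s+1}}e_{2s+2}$ we have $\langle w\mid e_{2s+2}\rangle=2\pi\psi(\omega_{s+1}t)$. The same inspection gives the finer bound
$$Q(w)\lesssim\omega_{s+1}^2+\omega_s|\langle K_{s+1}w\mid e_{2s+2}\rangle|+\omega_s^2|\langle w\mid e_{2s+2}\rangle|\lesssim\omega_{s+1}^2+\frac{\omega_s^2}{1+\omega_{s+1}^2t^2}.\tag{4.5}$$

*The rule.* Set
$$n_j=\Big\lfloor\frac{\pi}{N\omega_j}\Big\rfloor\quad(1\le j\le s),\qquad n_{s+1}=\Big\lfloor\frac{k-1}N\Big\rfloor-\sum_{j=1}^sn_j.$$
By (4.1), $N\sum_{j\le s}n_j\le2\pi\eta^{-1}k^{1/4}\log_2k$. So $n_{s+1}\ge1$ for $k\ge k_0(\eta)$.

For $j=s+1,s,\dots,1$, in this order, use $n_j$ copies of $q^{j\bmod2}$, and keep the last pattern forever. Start from $x^0=e^{n_{s+1}NK_{s+1}}e_{2s+2}$.

By (4.1), (4.3), and (4.5), the first phase maps $x^0$ to $e_{2s+2}$ up to an error
$$\lesssim k\omega_{s+1}^2+\omega_s^2/\omega_{s+1}\lesssim\eta.$$
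By (4.4), phase $j\le s$ maps $e_{2j+2}$ to $e_{2j}$ up to an error
$$\lesssim\omega_{j-1}^2/\omega_j+\omega_j\lesssim\eta2^{-j},$$
where the term $\omega_j$ accounts for rounding. The initial factor $J_A$ and the fewer than $N$ remaining steps contribute $\lesssim\omega_0\le\eta$.

All the maps are nonexpansive, so the errors add up to $\|w^k-e_2\|\lesssim\eta$. Fix $\eta$ small enough, independently of $k$ and $s$. Then (4.2) yields $\mathbb E\varrho_k\ge\|Aw^k\|\gtrsim\omega_0=\eta v$. ∎

**Remark 4.1.** These rules are admissible with window $2N$, and the parameters listed in Theorem 3.1 can be kept fixed as $k$ and $s$ vary. Hence Theorem 3.1(i) is sharp up to a constant independent of $k$ and $s$. The patterns $(1,1)$ and $(1,0)$ give deterministic examples. Taking $s=\lfloor\log_2\log_2k\rfloor$ shows that no bound tending to zero holds uniformly under the hypotheses of [3, Theorem 3.1].

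### 4.2 A linear system with one redundant equation

We now take $A=N_V$ and $B=N_{\{0\}}$, where $V$ is a closed hyperplane through the origin. The primal problem is the linear system
$$\text{find }x\in V\text{ such that }Lx=0.\tag{4.6}$$
The a priori information is a single linear equation satisfied by the solution, and $T_1$ is the corresponding Kaczmarz step.

**Theorem 4.2.** *Fix $\tau,\gamma>0$, a value of $\tau\gamma\|L\|^2$ in $\left]0,1\right[$, and $0\le q_-<q_+\le1$. There exist a system (4.6) with $Z_0=\{(0,0)\}$ and a closed hyperplane $S\ni0$ such that the following hold for $T_1=P_S$.*

*(i) For every admissible rule,*
$$\limsup_{k\to\infty}\ k^{1/4}\sup_{\|(x^0,u^0)\|\le1}\mathbb E\varrho_k>0.$$

*(ii) There exist $\beta>0$, an initial point, and a rule with $q_k=q_+$ for even $k$ and $q_k\in\{q_-,q_+\}$ for odd $k$, such that*
$$\limsup_{k\to\infty}\ (\log k)^\beta\,\mathbb E\varrho_k=+\infty.$$

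*The rule in (ii) is admissible with $N=2$. It is deterministic if $q_-=0$ and $q_+=1$.*

The idea is to choose the spectrum of $L$ so that a long, weak signal, once modulated by the rule, returns as a short, strong one. About $\log\log k$ such compressions suffice, and each loses only a constant factor. We first exhibit this effect for complex values of the probabilities, where it can be computed exactly. Lemma 2.2 then transfers it to actual rules.

*Proof.* **Step 1: a scalar equation.** Choose $\omega>0$ so that $\omega^2/(1+\omega^2)$ is the prescribed value of $\|L\|^2$. Let $\nu$ be an even, absolutely continuous probability measure with support $[-\omega,\omega]$, and let $\kappa\in\left]0,1/2\right]$. Both are specified later.

With $\theta(\xi)=\arctan\xi$, define
$$\mathcal G=L^2(\nu),\qquad\mathcal H=\mathbb R\oplus L^2(\nu),\qquad V=\{0\}\times L^2(\nu),\qquad L(x_0,x)=x\sin\theta.$$
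Let $S$ be the hyperplane orthogonal to the unit vector $(\sqrt{1-\kappa},\sqrt\kappa\,\mathbf 1)$. Multiplication by $\sin\theta$ is injective, so $Z_0=\{(0,0)\}$.

The first coordinate of $p^k$ is zero, and that of $x^k$ does not affect $p^{k+1}$ or the dual iterates. From now on, $x^k$ and $p^k$ denote the second coordinates. For $k\ge1$,
$$x^k=p^k-\kappa\epsilon_k\int p^kd\nu,\qquad\bar x^k=x^k-u^k\sin\theta.$$
Set $v^0=u^0/\cos\theta$, and $v^k=u^k\cos\theta$ for $k\ge1$. Then (3.2) gives $u^{k+1}=v^k\cos\theta+x^k\sin\theta$ and $p^{k+1}=x^k-u^{k+1}\sin\theta$. Equivalently,
$$p^{k+1}+iv^{k+1}=\lambda\,(x^k+iv^k),\qquad\lambda=e^{i\theta}\cos\theta=\frac1{1-i\xi}.$$

Let $w^0=x^0+iv^0$. It may be any complex function in $L^2(\nu)$, and $\|(x^0,u^0)\|\le\|w^0\|$ if the first coordinate starts at zero. For $k\ge1$, set
$$w^k=\mathbb E(p^k+iv^k),\qquad y_k=\operatorname{Re}\int w^kd\nu.$$
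By independence,
$$w^1=\lambda w^0,\qquad w^{k+1}=\lambda(w^k-\kappa q_ky_k).\tag{4.7}$$
Hence
$$y_k=f_k-\sum_{j=1}^{k-1}h_{k-j}\,\kappa q_j\,y_j,\qquad h_n=\int\lambda^nd\nu\in\mathbb R,\qquad f_n=\operatorname{Re}\int\lambda^nw^0d\nu.\tag{4.8}$$

We have $\varrho_k^2=\|p^k\sin\theta\|^2+\|u^k\sin\theta\|^2$, so $\mathbb E\varrho_k\ge\|w^k\sin\theta\|$. It follows from (4.7) that
$$\kappa q_k|y_k|\,\|\lambda\sin\theta\|\le\mathbb E\varrho_k+\mathbb E\varrho_{k+1}.$$
If $q_k=0$, the identity $|1-\lambda|=|\sin\theta|$ gives $|y_{k+1}-y_k|\le\mathbb E\varrho_k$. Thus, for every admissible rule, there is a constant $K$, independent of $k$ and $w^0$, such that
$$|y_k|\le K\sum_{j=k}^{k+N}\mathbb E\varrho_j.\tag{4.9}$$

**Step 2: the measure.** Let $b_1\ge\max\{4096,2/\omega\}$ be a large multiple of $8$. For $l\ge1$, set
$$M_l=\lceil\sqrt{b_l}\,\rceil,\qquad n_l=2b_lM_l,\qquad a_l=(b_ln_l)^{-1/2},\qquad b_{l+1}=16n_l.$$
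Then $b_l^{3/2}\le b_{l+1}\le b_l^2$.

Divide $[n_l,2n_l[$ into $2M_l$ *cells of level $l$*, each of length $b_l$ and numbered from $0$. Let $G_l$ equal $\sigma_ja_l$ on cell $2j$, equal $-\sigma_ja_l$ on cell $2j+1$, and vanish elsewhere. Set $G=\sum_lG_l$.

By Lemma 2.1, the transform $\widehat G_l(\xi)=\int G_l(t)e^{-it\xi}dt$ satisfies
$$|\widehat G_l(\xi)|\le5a_l\sqrt{M_l}\,\frac{4\sin^2(b_l\xi/2)}{|\xi|}\le15\min\Big\{b_l|\xi|,\frac1{b_l|\xi|}\Big\}.$$
Since $b_{l+1}\ge2b_l$, we get $\sum_l|\widehat G_l|\le60$. Define
$$d\nu=c_0\,\chi(\xi/\omega)\Big(1+\frac1{120}\operatorname{Re}\sum_l\widehat G_l(\xi)\Big)d\xi,$$
where $c_0$ normalizes the mass. This density is even, and it is at least $c_0/4$ on $[-\omega/2,\omega/2]$.

Let $X$ have density $\omega\psi(\omega t)$ and be independent of $(\Gamma_n)$. Fourier inversion, dominated convergence, and (2.1) give
$$H(t):=\int e^{it\xi}d\nu=2\pi c_0\Big(\omega\psi(\omega t)+\frac{\mathbb EG(|t+X|)}{240}\Big),\qquad h_n=\mathbb EH(\Gamma_n).\tag{4.10}$$

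**Step 3: two properties of $h$.** We claim that, for $b_1$ large enough, there exist $\Lambda\ge1$ and $c>0$ with the following properties.

(a) Convolution with $(h_n)_{n\ge1}$ has norm at most $\Lambda$ on $\ell^2$.

(b) If $n$ lies in a cell of level $l$, at distance at least $b_l/8$ from its endpoints, then $h_n\operatorname{sign}G(n)\ge ca_l$.

In this step, implicit constants depend only on $\omega$.

For (a), formula (4.10) yields
$$\sum_{n\ge1}h_nz^n=z\int_0^\infty H(t)e^{-(1-z)t}dt\qquad(|z|<1).$$
So it suffices to bound the Laplace transform of $H$ on the open right half-plane. The term in $\psi$ is integrable. For the other term, set $\phi_J(t)=\sum_{l\le J}\mathbb EG_l(t+X)$. Then $|\widehat\phi_J|\le60$ and
$$\int_{-\infty}^0|\phi_J|\le\int_0^\infty|G(t)|\,\mathbb P(X>t)\,dt\lesssim\sum_la_l\lesssim1.$$
Thus the integrable functions $(\phi_J(t)+\phi_J(-t))\mathbf 1_{t>0}$ have uniformly bounded Fourier transforms. By the maximum principle, the same bound holds for their Laplace transforms. These functions converge uniformly to $\mathbb EG(|t+X|)$ on $\left]0,+\infty\right[$, which proves (a).

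For (b), set $Y=\Gamma_n+X$. Then $\mathbb P(|Y-n|\ge t)\lesssim n/t^2+1/t$. Since $n_l\le n<2n_l\le8b_l^{3/2}$,
$$\mathbb P(|Y-n|\ge b_l/8)\lesssim b_l^{-1/2},\qquad\mathbb P(|Y-n|\ge n_l/2)\lesssim1/n_l.$$
Outside the first event, $G(|Y|)=G(n)$. Outside the second, $|G(|Y|)|\le a_l$. In all cases $|G|\le1$.

In addition, Chebyshev's inequality gives $\mathbb E\psi(\omega\Gamma_n)\lesssim1/n_l$, and $1/n_l\le a_lb_l^{-1/4}$. Altogether,
$$\Big|\frac{240}{2\pi c_0}h_n-G(n)\Big|\lesssim a_lb_l^{-1/4}.$$
This proves (b) for large $b_1$.

We now fix $b_1$, set $\varepsilon=1/(16\Lambda)$, and restrict $\kappa$ to $[\varepsilon,2\varepsilon]$. From here on, constants may depend on $\nu$ and $q_\pm$.

**Step 4: initial points.** For $b\ge2/\omega$ and $t_0>0$, define $w^0$ by
$$w^0d\nu=\frac{\sqrt b}{2\pi}\chi(b\xi)e^{-it_0\xi}d\xi.\tag{4.11}$$
The lower bound on the density of $\nu$ gives $\|w^0\|\lesssim1$. Moreover, $f_n=\mathbb EF(\Gamma_n)$, where $F(t)=b^{-1/2}\psi((t-t_0)/b)$. By Jensen's inequality and (2.1),
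$$\sum_{n\ge1}f_n^2\le\int\psi^2\le\frac14,\qquad\sum_{n\le k}f_n^2\le\int F(t)^2\,\mathbb P(\Gamma_k>t)\,dt.\tag{4.12}$$
If $n\le b^2$, then $\mathbb P(|\Gamma_n-n|\le2b)\ge3/4$. Therefore
$$f_n\ge\frac1{20\sqrt b}\qquad\text{whenever }1\le n\le b^2\text{ and }|n-t_0|\le b.\tag{4.13}$$

**Step 5: proof of (i).** Take $b=\sqrt{2k}$ and $t_0=k+\lceil\rho b\rceil$. Here $\rho$ is a large constant, and $k$ is so large that $t_0\le2k$ and $b\ge2/\omega$.

By (4.13), $\sum_{n\le t_0}f_n^2\ge1/400$. Splitting the last integral in (4.12) at $k+\rho b/2$ gives
$$\sum_{n\le k}f_n^2\le\int_{-\infty}^{-\rho/2}\psi^2+\frac{k}{\rho^2b^2}\lesssim\rho^{-2}.$$

The system (4.8) is triangular, and $\kappa\Lambda\le1/2$. Hence, on every initial segment, the $\ell^2$ norm of $y$ lies between $2/3$ and $2$ times that of $f$. For $\rho$ large, we obtain
$$\sum_{k<n\le t_0}y_n^2\ge10^{-3}.$$
This sum has $O(\sqrt k)$ terms, so $|y_n|\gtrsim k^{-1/4}$ for some $n\in\left]k,2k\right]$. In view of (4.9), assertion (i) holds for every $\kappa\in[\varepsilon,2\varepsilon]$.

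**Step 6: complex probabilities.** Let $k\ge b_2$, and choose $J\ge1$ with $b_{J+1}\le k<b_{J+2}$. Then $k\le b_{J+1}^2$ and $J\le3\log\log k$. Use (4.11) with $b=b_{J+1}$ and $t_0=k$.

For $z\in\mathbb C^k$, let $Y_k(z)$ be the value of $y_k$ obtained from (4.8) when each $\kappa q_j$ is replaced by $z_j$. Explicitly,
$$Y_k(z)=\sum_{n\ge0}(-1)^n\sum_{0=j_0<j_1<\dots<j_n<k}f_{k-j_n}\prod_{l=1}^nh_{j_l-j_{l-1}}z_{k-j_l}.\tag{4.14}$$
This polynomial is affine in each variable. By (a), (4.12), and a Neumann series,
$$|Y_k(z)|\le1\qquad\text{if }\|z\|_\infty\le8\varepsilon.\tag{4.15}$$

For $l\le J$, let $W_l$ be the set of integers $j$ that lie in the middle half of a cell of level $l$ and for which $k-j$ is odd. Then $|W_l|\ge n_l/4$. Given $\eta\in\mathbb C^J$, put $z_{k-j}=\eta_l\operatorname{sign}G(j)$ for $j\in W_l$, and set all other coordinates to zero.

The coefficient of $\eta_1\cdots\eta_J$ in (4.14) comes exactly from the terms with $n=J$ and $j_l\in W_l$ for every $l$. In each such term $j_{l-1}\le b_l/8$. Hence $j_l-j_{l-1}$ lies in the same cell as $j_l$ and satisfies the hypothesis of (b). Also, (4.13) applies to $k-j_J$.

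All these terms therefore have the same sign. Since $a_ln_l=\frac14\sqrt{b_{l+1}/b_l}$, the modulus of the coefficient is at least
$$\frac1{20\sqrt{b_{J+1}}}\prod_{l=1}^J\frac{c\,a_ln_l}4=\frac{(c/16)^J}{20\sqrt{b_1}}.$$

Set $\varepsilon'=\varepsilon(q_+-q_-)/4$. Cauchy's inequality on the polydisc of radius $\varepsilon'$ provides a point $z^*$, supported on the odd coordinates, such that
$$\|z^*\|_\infty\le\varepsilon',\qquad|Y_k(z^*)|\ge\frac{(c\varepsilon'/16)^J}{20\sqrt{b_1}}.\tag{4.16}$$

**Step 7: admissible probabilities.** Let $\mathcal Q_k$ be the box of vectors $q\in\mathbb R^k$ with $q_j=q_+$ for even $j$ and $q_j\in[q_-,q_+]$ for odd $j$. Let $\bar q$ be its center, and set
$$\mathfrak m_k(\kappa)=\max_{q\in\mathcal Q_k}|Y_k(\kappa q)|\le1.$$
Since $Y_k$ is affine in each variable, the maximum is attained at a vertex.

For complex $t$ with $|t|<1$, define
$$\kappa(t)=\varepsilon(1+4t^2),\qquad\varphi(t)=Y_k\big(\kappa(t)\bar q+\operatorname{Re}z^*+2t\operatorname{Im}z^*\big).$$
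Then $|\varphi|\le1$ by (4.15), and $\varphi(i/2)=Y_k(z^*)$.

For real $t\in[-1/2,1/2]$, we have $\kappa(t)\in[\varepsilon,2\varepsilon]$ and
$$\|\operatorname{Re}z^*+2t\operatorname{Im}z^*\|_\infty\le2\varepsilon'\le\kappa(t)\,\frac{q_+-q_-}2.$$
So the argument of $Y_k$ lies in $\kappa(t)\mathcal Q_k$, and $|\varphi(t)|\le\mathfrak m_k(\kappa(t))$. Lemma 2.2 and (4.16) now give
$$\int_{-1/2}^{1/2}\frac{\log\big(1/\mathfrak m_k(\kappa(t))\big)}{\log\log k}\,dt\lesssim1.$$

The integrand is nonnegative. By Fatou's lemma, its lower limit as $k\to\infty$ is finite for some $t$. We fix $\kappa=\kappa(t)$, which completes the definition of the instance. There is then $\beta>1$ such that
$$\mathfrak m_k(\kappa)\ge(\log k)^{1-\beta}\quad\text{for infinitely many }k.\tag{4.17}$$

**Step 8: one rule and one initial point.** We build the rule inductively. Suppose that $q_1,\dots,q_n$ have been chosen, with $n$ even.

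Since $\kappa<1$ and $\lambda^{-1}$ is bounded, (4.7) shows that $w^0\mapsto\lambda^{-1}w^{n+1}$ is a bounded real-linear bijection with bounded inverse. Furthermore, $(y_{n+j})_{j\ge1}$ is the sequence generated from the initial function $\lambda^{-1}w^{n+1}$ by the probabilities $(q_{n+j})_{j\ge1}$.

Take $k$ as in (4.17), and append a maximizing vertex of $\mathcal Q_k$. The functional $w^0\mapsto y_{n+k}$ then has norm at least $c_n(\log k)^{1-\beta}$, where $c_n>0$ does not depend on $k$. Choose $k$ so large that $c_n\log k\ge n$. Append one more value $q_+$ if $k$ is odd, and repeat.

For the resulting rule, the functionals $w^0\mapsto(\log k)^\beta y_k$ have unbounded norms. The uniform boundedness principle provides $w^0$ with $\sup_k(\log k)^\beta|y_k|=+\infty$. Assertion (ii) follows from (4.9). ∎

**Remark 4.2.**

(i) *Redundant information.* In Theorem 4.2 we have $Z_0\subset S\times\mathcal G$, as in the application studied in [3]. By Remark 3.1(i), never projecting gives $\varrho_k=O(k^{-1/2})$ on the same system and from the same initial point. The slowdown is caused entirely by the activations.

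(ii) *Several operators.* Adding $T_2=\dots=T_m=\mathrm{Id}$ extends Theorem 4.2(i) to every admissible rule with any $m$. In particular, the improvements over $k^{-1/4}$ obtained in [9, 14] for random projections do not extend to (3.2).

## 5 Conclusions

For admissible rules, periodic activation laws give the best possible worst-case order for the last iterate of (3.2). This order is $k^{-1/4}$, against $k^{-1/2}$ without activations. For general averaged operators, each change of law halves the exponent, so the convergence theorem of [3] admits no uniform last-iterate rate. For projections, it admits a rate that is a power of $1/\log k$, and none faster than every such power.

The examples are infinite-dimensional worst cases, and they do not contradict the gains observed in [3] on a transport network. The optimal power of the logarithm remains to be determined.

## References

1. Attia, A., Schliserman, M., Sherman, U., Koren, T.: Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274 (2025)
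2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
3. Briceño-Arias, L., Deride, J., Vega, C.: Random activations in primal-dual splittings for monotone inclusions with a priori information. arXiv:2011.02652 (2020)
4. Briceño-Arias, L., López Rivera, S.: A projected primal-dual splitting for solving constrained monotone inclusions. arXiv:1805.11687 (2018)
5. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 120–145 (2011)
6. Condat, L.: A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. 158, 460–479 (2013)
7. Cortild, D., Cartis, C., Peypouquet, J.: Stochastic Krasnoselskii–Mann iterations: convergence without uniformly bounded variance. arXiv:2604.22581 (2026)
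8. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer (2016)
9. Dereziński, M., Dong, X.: Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909 (2026)
10. Evron, I., Moroshko, E., Ward, R., Srebro, N., Soudry, D.: How catastrophic can catastrophic forgetting be in linear regression? In: Conference on Learning Theory (2022)
11. Lu, H., Yang, J.: On the infimal sub-differential size of primal-dual hybrid gradient method and beyond. arXiv:2206.12061 (2022)
12. Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)
13. Rudin, W.: Some theorems on Fourier coefficients. Proc. Amer. Math. Soc. 10, 855–859 (1959)
14. Schliserman, M., Koren, T.: Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469 (2026)
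15. Tamizholi, R., Chandak, S., Singh, R.: Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846 (2026)
16. Vũ, B.C.: A splitting algorithm for dual monotone inclusions involving cocoercive operators. Adv. Comput. Math. 38, 667–681 (2013)
17. Widman, K.-O.: Hölder continuity of solutions of elliptic systems. Manuscripta Math. 5, 299–308 (1971)
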